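\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ICV}{\mathrm{ICV}}
\newcommand{\WCV}{\mathrm{WCV}}
\newcommand{\Ind}{\mathbf{1}}
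\DeclareMathOperator{\clip}{clip}
\newcommand{\LEDGER}{\textnormal{\textsc{Ledger}}}
\newcommand{\RATCHET}{\textnormal{\textsc{Ratchet}}}

\title{Constrained Online Learning with Optimal Violation\\ on Every Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization with adversarial constraints, where gradients and
constraint values reach the learner through noise of finite variance and no action need be
strictly feasible. \citet{aggarwal} obtained $O(\sqrt T)$ expected regret in this model,
with an $O(\sqrt{T\log T})$ bound on the expected largest overspend over a window of
consecutive rounds. We replace the horizon under the square root by the length of the
window. Under the same assumptions our algorithm, \RATCHET, has $O(\sqrt T)$ expected
regret and, with probability $1-\delta$, overspends by $O(\sqrt{|I|\log(T/\delta)})$ on all
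windows $I$ at once. For fixed positive noise this order is optimal at every length
$|I|\ge\log T$. We also determine the tradeoff between the two objectives. For regret $R$
between constant multiples of $\sqrt T$ and $T$, and value noise of any level
$\sigma\ge0$, the optimal violation is $\min\{T,(1+\sigma)\sqrt{T\log(T/R)}\}$ up to
absolute constants. The logarithm therefore survives as $\sigma\to0$, which answers a
question left open by Aggarwal. In high dimension it survives even when all functions are
revealed exactly, so dimension-free $O(\sqrt T)$ bounds on both regret and violation are
impossible. Finally, when the regret bound must itself hold with probability $1-\delta$,
the optimal dimension-free violation rises to order $\sqrt{T\log T\,\log((\log T)/\delta)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In constrained online convex optimization (COCO), a learner commits to an action $x_t$,
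pays a convex loss $\ell_t(x_t)$, and overspends a resource by a signed amount
$\gamma_t(x_t)$. It competes with the best fixed action that never overspends.
\citet{aggarwal} studied the case in which the two gradients and the value $\gamma_t(x_t)$
are observed with errors of bounded variance. That paper shows that regret and the sum of
the positive parts $[\gamma_t(x_t)]_+$ cannot then both be sublinear, and turns to the
\emph{budget violation}
\[
\WCV_T=\max_I\Big[\sum_{t\in I}\gamma_t(x_t)\Big]_+,
\]
where $I$ ranges over \emph{windows}, that is, intervals of rounds. Its main theorem gives
an algorithm, \LEDGER, with $O(\sqrt T)$ expected regret and
$\E\WCV_T=O(\sqrt{T\log T})$. The accompanying lower bound is
$\Omega(\sigma\sqrt{T\log T})$, where $\sigma^2$ bounds the variance of the value noise.

This leaves three gaps. The guarantee is the same for short and long windows, so it says
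nothing about windows of fewer than about $\sqrt{T\log T}$ rounds. It is stated only in
expectation. And the lower bound vanishes with $\sigma$ while the upper bound does not;
whether the logarithm is needed for small $\sigma$ is left open in the remark on vanishing
noise in \citet[App.~B]{aggarwal}. We close all three.

\paragraph{When the length of the window matters.}
Suppose that overspending is drawn from a reserve that also receives a small income
$\epsilon>0$ in each round. The capacity it needs is
$\max_I[\sum_{t\in I}(\gamma_t(x_t)-\epsilon)]_+$. For \LEDGER\ this can be of order
$\sqrt{T\log T}$ even when $\epsilon$ is a constant (Remark~\ref{rem:ledger}). Since
$c\sqrt n-\epsilon n\le c^2/(4\epsilon)$, our bound brings the capacity down to
$O(\epsilon^{-1}\log(T/\delta))$, for all $\epsilon$ simultaneously and with the same order
of regret.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
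\item \textbf{Square-root violation on every window.}
\RATCHET\ has $O(\sqrt T)$ expected regret and, with probability $1-\delta$, overspends by
$O((1+\sigma)\sqrt{|I|\log(eT/\delta)})$ on every window $I$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:rates}). It makes one projection per round and does not need to know
$\delta$ or, after restarts, $T$. Proposition~\ref{prop:window} gives a matching lower
bound at each window length for fixed $\sigma>0$.
\item \textbf{The regret--budget tradeoff at every noise level.}
With expected regret $R$, the optimal budget violation has order
$\min\{T,(1+\sigma)\sqrt{T\log(T/R)}\}$ (Section~\ref{sec:consequences}). The new lower
bound holds in one dimension with exact values (Theorem~\ref{thm:values}). In dimension
$T$ the same order is forced by linear functions that are fixed in advance and fully
revealed (Theorem~\ref{thm:exact}).
\item \textbf{The price of high-probability regret.}
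With a different tuning, the regret is $O(\sqrt{T\log(3/\delta)})$ with probability
$1-\delta$, still under finite variance. The violation is then multiplied by a factor of
order $\sqrt{\log((\log T)/\delta)}$. Theorem~\ref{thm:confidence} shows that this factor,
including the iterated logarithm, is necessary.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}Xll@{}}
\toprule
\textbf{Setting and quantity} & \textbf{Earlier} & \textbf{This paper}\\
\midrule
Noisy; overspend on a window of length $n\ge\log T$
& $O(\sqrt{T\log T})$ [a] & $\Theta(\sqrt{n\log T})$\\
Noisy; budget violation, uniformly in $\sigma\in[0,1]$
& $\Omega(\sigma\sqrt{T\log T})$, $O(\sqrt{T\log T})$ [a] & $\Theta(\sqrt{T\log T})$\\
The same, with expected regret $R$
& $\Omega(\sigma\sqrt{T\log(T/R)})$ [a] & $\Theta(\sqrt{T\log(T/R)})$\\
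Exact; hard violation, dimension-free
& $\Omega(\sqrt T)$, $O(\sqrt T\log T)$ [b] & $\Theta(\sqrt{T\log T})$\\
Regret bounded with probability $1-\delta$; terminal violation, dimension-free
& $O(\sqrt T\log\frac T\delta+\log^{3/2}\frac T\delta)$ [c]
& $\Theta\Big(\sqrt{T\log T\log\frac{\log T}\delta}\Big)$\\
\bottomrule
\end{tabularx}
\caption{\textbf{Violation compatible with small regret.} Rows 1, 2 and 4 require
$O(\sqrt T)$ expected regret, and rows 1 and 5 fix $\sigma>0$.
[a] \citet{aggarwal}. [b] \citet{sinha2024}; the new part of row 4 is the lower bound,
since the upper bound can also be deduced from [a].
[c] \citet{yu2026}, for bounded i.i.d.\ constraints and revealed functions.}
\label{tab:results}
\end{table}

\paragraph{Technical approach.}
\RATCHET\ keeps one account for each dyadic time scale. An account grows exponentially
when overspending is observed at its scale, so a bad window of any length makes the total
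wealth large. The constraint gradient is weighted by the accounts \emph{divided by the
record wealth so far}. This normalization lets a gradient step of constant size serve all
scales. It also gives one inequality, valid on every window, which says that the record
can grow substantially only while the learner is beating every feasible action. Each time
the record grows by a fixed factor, the weight on the loss is halved for good, and the
lead already earned pays for the halving. After $\log_2(T/R)$ halvings the loss can no
longer drive the record up. The lower bounds show that an adversary can charge the learner
for each of these halvings.

\paragraph{Related work.}
The closest work is \citet{aggarwal}, from which we take the model, Lemma~\ref{lem:anchor},
the truncation of observed values, and the Gaussian test behind
Proposition~\ref{prop:window}. As in that paper, a comparator chosen in hindsight is
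handled with the auxiliary sequence of \citet{nemirovski}. Long-term constraints go back to
\citet{mahdavi}. \citet{sinha2024} brought exponential penalties to COCO and came within a
logarithm of $O(\sqrt T)$ regret and violation. Smaller violation is possible when the
bounds may depend on the dimension and the constraints are revealed; see \citet{sinha2025},
\citet{bala-a}, and the survey in \citet[App.~A]{aggarwal}. The lower bound of
\citet{bala-b} concerns one particular algorithm. \citet{yu2026} avoid Slater's condition
for stochastic constraints by subtracting a regularizer from the dual variable, and the
decay of our accounts has the same role. With exact loss gradients, their
high-probability regret $O(\sqrt T+\sqrt{\log(1/\delta)})$ depends less on $\delta$ than
ours; Table~\ref{tab:results} compares the violation bounds.

Several of our tools are standard elsewhere: dyadic covers in strongly adaptive learning
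\citep{daniely}, mixtures over learning rates \citep{koolen}, and exponential concentration
by truncation or clipping \citep{catoni,zhang}. The inequality for the record in
Lemma~\ref{lem:dual} is of the type used by \citet{azema} and in pathwise proofs of Doob's
inequalities \citep{acciaio}.

\section{Setting}
\label{sec:setting}

We use the model of \citet{aggarwal} in normalized units. The set $\Kset\subseteq\R^d$ is
compact and convex with Euclidean diameter at most $1$, and $\Pi_\Kset$ is the projection
onto it. In round $t\le T$ the learner plays $x_t\in\Kset$. Knowing $x_t$ and the past, the
adversary picks $\ell_t$ and $\gamma_t$, both convex and $1$-Lipschitz near $\Kset$. Put
$v_t=\gamma_t(x_t)$, and let $p_t\in\partial\ell_t(x_t)$ and
$q_t\in\partial\gamma_t(x_t)$. All choices are measurable, and $\log$ is natural.

Let $\Fs_t$ contain all that precedes the feedback of round $t$, including the current
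functions and subgradients, and write $\E_t=\E[\,\cdot\mid\Fs_t]$. The learner sees
$\tilde p_t$, $\tilde q_t$ and $\tilde v_t=v_t+\varepsilon_t$, where, for a known
$\sigma\ge0$,
\begin{equation}
\label{eq:feedback}
\E_t\tilde p_t=p_t,\quad \E_t\tilde q_t=q_t,\quad \E_t\varepsilon_t=0,\qquad
\E_t\|\tilde p_t\|^2\le1,\quad \E_t\|\tilde q_t\|^2\le1,\quad \E_t\varepsilon_t^2\le\sigma^2.
\end{equation}
Nothing is assumed about the dependence between the three errors. Let $\Gs_t$ be generated
by $\Fs_t$ and this feedback, with $\Gs_0=\Fs_1$, so that
$\Gs_{t-1}\subseteq\Fs_t\subseteq\Gs_t$. Set $B=\sqrt{1+\sigma^2}$.

A problem with diameter $D$, and with Lipschitz constants and root-mean-square gradient
estimates at most $\widehat G$, reduces to this one on dividing actions by $D$ and
functions by $L=D\widehat G$. In the original units the regret bounds are multiplied by
$L$, and $B$ becomes $\sqrt{L^2+\sigma^2}$.

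\paragraph{Comparators and metrics.}
A \emph{comparator} is a random point $U\in\Kset$, allowed to depend on the whole run, with
$\gamma_t(U)\le0$ for all $t\le T$ almost surely. Every instance is assumed to have one.
Besides $\WCV_T$, we use the regret, the terminal violation and the hard violation,
\[
\Reg_n(U)=\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(U)\big),\qquad
\CCV_T=\Big[\sum_{t=1}^Tv_t\Big]_+,\qquad \ICV_T=\sum_{t=1}^T[v_t]_+ .
\]
Since $\CCV_T\le\WCV_T\le\ICV_T$, a lower bound on terminal violation applies to all three.

\paragraph{Bounding the values from below.}
The values $v_t$ may be arbitrarily negative. The following device of
\citet[Lemma~2.1]{aggarwal} deals with this.

\begin{lemma}[Bounded surrogate value]
\label{lem:anchor}
Let $v_t^\circ=\max\{v_t,-1\}$. For every comparator $U$, almost surely,
$v_t\le v_t^\circ\le\ip{q_t}{x_t-U}$ and $|v_t^\circ|\le1$.
\end{lemma}
\begin{proof}
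Convexity and $\gamma_t(U)\le0$ give $v_t\le\ip{q_t}{x_t-U}$. The right side lies in
$[-1,1]$.
\end{proof}

\section{Limits on the violation}
\label{sec:lower}

As in \citet{aggarwal}, $\Cl_\sigma$ is the class of instances on $\Kset=[0,1]$ that
satisfy Section~\ref{sec:setting} and have $|\gamma_t|\le1$. We include $\sigma=0$, so
$\Cl_0\subseteq\Cl_\sigma$. The class $\Cl_\sigma^d$ is defined in the same way on the
centered ball of radius $\frac12$ in $\R^d$. Learners may be randomized. A learner
\emph{has regret $R$} on a class if $\E\Reg_T(U)\le R$ for all its instances and
comparators. The proofs are in Appendix~\ref{app:lower}.

\subsection{Exact values}

\begin{theorem}[The logarithm without value noise]
\label{thm:values}
Let $1\le R\le T/1024$. If a learner has regret $R$ on $\Cl_0$, then on some instance of
$\Cl_0$,
\[
\E\CCV_T\ge\frac1{200}\sqrt{T\log\frac T{4R}} .
\]
\end{theorem}

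In the construction one endpoint of $[0,1]$ is feasible, and the learner does not know
which. An action in the middle overspends slightly and returns a weak gradient signal. An
action near one endpoint adds regret against the other. A learner that simply guesses can
have negative expected regret in this game, so a plain two-point test does not suffice. We
let the adversary stop at the best moment, and show that the product of two combinations
of the optimal stopping values grows no faster than the information received allows.

Gradient noise can be dispensed with too, at the cost of high dimension. For
$1\le R\le T/24$, let
\begin{equation}
\label{eq:kappa}
\kappa=\lfloor\log_2(T/(12R))\rfloor\ge1 .
\end{equation}

\begin{theorem}[The logarithm without any noise]
\label{thm:exact}
Let $d\ge T$ and $1\le R\le T/24$. Consider the instances of $\Cl_0^d$ whose functions are
linear, fixed before play, and revealed in full after each round. If a learner has regret
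$R$ on these instances, then $\E\CCV_T\ge\sqrt{\kappa T}/18$ on one of them.
\end{theorem}

The adversary offers $\kappa$ orthogonal directions in turn. Declining a direction costs
regret, and accepting it costs violation. The learner's ability to decline at most doubles
from one direction to the next, so it ends up paying order $\sqrt{T/\kappa}$ for each.

\subsection{Short windows and high confidence}

The next bound localizes the test of \citet[Prop.~3.3]{aggarwal} to a single window.

\begin{proposition}[Windows of a given length]
\label{prop:window}
Let $\sigma>0$, $0<R<T/8$ and $1\le n\le T$. If a learner has regret $R$ on $\Cl_\sigma$,
then for some instance of $\Cl_\sigma$ and some fixed window $I$ of length $n$,
\[
\E\sum_{t\in I}v_t\ge\frac12\min\Big\{n,\ \sigma\sqrt{n\log\frac T{8R}}\Big\}.
\]
\end{proposition}

A bound on expected regret lets lucky runs compensate for unlucky ones. A bound in
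probability does not, and each of the $\kappa$ directions must then be tested with error
probability about $\delta/\kappa$.

\begin{theorem}[Regret bounded in probability]
\label{thm:confidence}
Let $0<\sigma\le\frac12$, $0<\delta\le\frac1{64}$, let $R\in[1,T/24]$ be an integer, and
let $d\ge\kappa$. Suppose that $\Prob(\Reg_T(U)>R)\le\delta$ for every instance of
$\Cl_\sigma^d$ and every comparator. Then on some instance of $\Cl_\sigma^d$,
\[
\E\CCV_T\ge\frac1{128}\min\Big\{T,\ \sigma\sqrt{T\kappa\log\frac\kappa{32\delta}}\Big\}.
\]
\end{theorem}

\section{Achievable guarantees on every window}
\label{sec:upper}

\subsection{Accounts normalized by their record}

For a scalar or vector $z$, let $\clip(z)=z/\max\{1,4\|z\|\}$ be its projection onto the
ball of radius $\frac14$. Algorithm~\ref{alg:ratchet} has an inverse step size $h$, a level
spacing $H$, and a regret target $R$, subject to
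\begin{equation}
\label{eq:params}
h\ge1,\qquad H\ge17h,\qquad R\ge\sqrt{hT}.
\end{equation}
The largest number of halvings is $K=\max\{0,\lceil\log_2(T/R)\rceil\}$. The index $j$
always ranges over $0,\dots,\lfloor\log_2T\rfloor$.

\medskip
\begin{algorithm}[H]
\small
\DontPrintSemicolon
\KwIn{$T$, $\Kset$, $\sigma$, and parameters $h,H,R$ satisfying \eqref{eq:params}.}
for all $j$: $\alpha_j\leftarrow2^{-j/2}/(8B)$; $\pi_j\leftarrow4^{j-1}/T^2$;
$Q_{j,1}\leftarrow\pi_j$\;
$M_1\leftarrow1$; choose $x_1\in\Kset$\;
\For{$t=1,\dots,T$}{
 $k_t\leftarrow\min\{K,\lfloor(\log M_t)/H\rfloor\}$;\quad
 $a_t\leftarrow2^{-k_t}h/R$;\quad
 $\lambda_t\leftarrow\sum_j\alpha_jQ_{j,t}/M_t$\;
 play $x_t$ and receive $(\tilde p_t,\tilde q_t,\tilde v_t)$\;
 $x_{t+1}\leftarrow\Pi_\Kset\big(x_t-h^{-1}\clip(a_t\tilde p_t+\lambda_t\tilde q_t)\big)$\;
 for all $j$: $Q_{j,t+1}\leftarrow Q_{j,t}\exp\big(\clip(\alpha_j\tilde v_t)-2^{-j-1}\big)
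 +\pi_j\Ind\{2^j\text{ divides }t\}$\;
 $M_{t+1}\leftarrow\max\{M_t,\sum_jQ_{j,t+1}\}$\;
}
\caption{\RATCHET: multiscale accounts with a decreasing loss weight}
\label{alg:ratchet}
\end{algorithm}
\medskip

Account $j$ forgets over about $2^j$ rounds and receives a \emph{deposit} $\pi_j$ every
$2^j$ rounds. We call $W_t=\sum_jQ_{j,t}$ the \emph{wealth}, $M_t$ the \emph{record}, and
$k_t$ the \emph{level}. A round costs one projection and $O(d+\log T)$ further operations.

\subsection{Square-root regret and optimal-order window control}

\begin{theorem}[\RATCHET: regret and window guarantee]
\label{thm:main}
In the setting of Section~\ref{sec:setting}, run Algorithm~\ref{alg:ratchet} with
parameters satisfying \eqref{eq:params}. For every comparator $U$,
\begin{equation}
\label{eq:regret}
\max_{n\le T}\E\Reg_n(U)\le17R,\qquad
\Prob\Big(\max_{n\le T}\Reg_n(U)>17R\Big)\le e^{-h}+Ke^{-(H-16h)} .
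\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all windows
$I\subseteq\{1,\dots,T\}$ satisfy
\begin{equation}
\label{eq:windows}
\sum_{t\in I}v_t\le450B\sqrt{|I|\Big(H(K+1)+\log\frac T{|I|\delta}\Big)} .
\end{equation}
Moreover $\E\WCV_T\le450B\sqrt{T(H(K+1)+1)}$.
\end{theorem}

The proof is outlined in Section~\ref{sec:outline} and given in
Appendix~\ref{app:upper}. The two corollaries below are proved in
Appendix~\ref{app:cor}. Their implied constants are absolute.

\begin{corollary}[Rates]
\label{cor:rates}
Let $U$ be any comparator and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item With $h=1$, $H=17$ and $R=\sqrt T$, we have $\E\Reg_T(U)\le17\sqrt T$, and with
probability at least $1-\delta$,
\[
\sum_{t\in I}v_t\le O\big(B\sqrt{|I|\log(eT/\delta)}\big)\quad\text{for all windows }I.
\]
\item With $h=1$, $H=17$ and $\sqrt T\le R\le T$, we have $\E\Reg_T(U)\le17R$ and
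$\E\WCV_T=O(B\sqrt{T\log(eT/R)})$.
\item With $h=\log(3/\delta)$, $R=\sqrt{hT}$ and $H=17h+\log(K+1)$, with probability at
least $1-\delta$ we have both $\max_{n\le T}\Reg_n(U)\le17\sqrt{T\log(3/\delta)}$ and
\[
\sum_{t\in I}v_t\le O\Big(B\sqrt{|I|\log(eT)\log\big(3\log(eT)/\delta\big)}\Big)
\quad\text{for all windows }I.
\]
The last expression with $|I|=T$ also bounds $\E\WCV_T$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Unknown horizon]
\label{cor:anytime}
Restart the algorithm of Corollary~\ref{cor:rates}(a) with horizons $1,2,4,\dots$. For
every $T$ and every comparator, $\E\Reg_T(U)\le59\sqrt T$. With probability at least
$1-\delta$, every window $I$ with last round $n\le T$ has
$\sum_{t\in I}v_t\le O(B\sqrt{|I|\log(en/\delta)})$.
\end{corollary}

\begin{remark}[Comparison with \LEDGER]
\label{rem:ledger}
Part (b) with $R=\sqrt T$ recovers the rates of \citet[Thm.~4.1]{aggarwal}, with larger
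constants. Part (a) is false for \LEDGER. Take $\Kset=[0,1]$, $\ell_t(x)=-x$,
$\gamma_t(x)=x$, exact feedback and $x_1=1$. \LEDGER\ moves in the direction $1-w_t$, where
its constraint weight obeys $w_t\le\alpha e^{\alpha t}$ with $\alpha$ of order
$\sqrt{(\log T)/T}$. It therefore has $v_t=1$ throughout the first
$\alpha^{-1}\log(1/\alpha)=\Theta(\sqrt{T\log T})$ rounds. On that window \RATCHET\
overspends by $O(T^{1/4}\log^{3/4}T)$.
\end{remark}

\subsection{Proof outline of Theorem~\ref{thm:main}}
\label{sec:outline}

\paragraph{One inequality for all windows.}
Write $r_t=\ell_t(x_t)-\ell_t(U)$. Since the step size is constant, gradient descent bounds
$\sum_t(a_tr_t+\lambda_tv_t^\circ)$ on any window by $h$ plus second-order terms and noise.
The normalized gain $(W_{t+1}-W_t)/M_t$ has drift at most $\lambda_tv_t^\circ$, apart from
deposits, and the decay of the accounts absorbs the second-order terms in $\lambda_t$.
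Over any window these gains add up to at least the growth of $\log M_t$, less one. Hence,
for all $m\le n$,
\begin{equation}
\label{eq:master}
\sum_{t=m}^na_tr_t+\log\frac{M_{n+1}}{M_m}\le15h+N_n-N_{m-1},
\end{equation}
where $e^{N_n}$ is a supermartingale that does not depend on $U$
(Lemma~\ref{lem:master}).

\paragraph{Paying for the halvings.}
The regret is a positive combination of the weighted sums in \eqref{eq:master}, started at
the times when the level rises. In units of $R/h$, reaching level $k$ costs
$16h\cdot2^{k-1}$ plus noise, and the growth of the record earns $H\cdot2^{k-1}$. As
$H\ge17h$, only the cost of level $0$ remains.

\paragraph{From the record to true windows.}
At level $K$ the loss weights sum to at most $h$, so \eqref{eq:master} stops the record
near $e^{H(K+1)}$. A large overspend on a dyadic block would lift one of the accounts
above this value. Finally, a window is a union of dyadic blocks with at most two of each
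length, and their bounds sum geometrically.

\subsection{Consequences for the minimax rates}
\label{sec:consequences}

\paragraph{The tradeoff.}
For $V\in\{\CCV,\WCV\}$, let $\mathfrak B_T(V;R,\sigma)$ be the infimum, over learners with
regret $R$ on $\Cl_\sigma$, of the worst-case value of $\E V_T$ on $\Cl_\sigma$. For all
$\sigma\ge0$ and $17\sqrt T\le R\le T/1024$,
\begin{equation}
\label{eq:frontier}
\mathfrak B_T(V;R,\sigma)=\Theta\Big(\min\big\{T,\ (1+\sigma)\sqrt{T\log(T/R)}\big\}\Big),
\end{equation}
with absolute constants. The upper bound is Corollary~\ref{cor:rates}(b) with target
$R/17$, together with $v_t\le1$. The lower bound is the larger of
Theorem~\ref{thm:values} and Proposition~\ref{prop:window} with $n=T$.

\paragraph{Vanishing noise.}
Let $\mathfrak M_T(V)$ be the minimax value on $\Cl_\sigma$ of the larger of the expected
regret and $\E V_T$. For $\sigma\le1$, \citet{aggarwal} places it between the orders
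$\sqrt T+\sigma\sqrt{T\log T}$ and $\sqrt{T\log T}$. For large $T$, a learner either has
worst-case regret above $T^{3/4}$ or falls under Theorem~\ref{thm:values} with
$R=T^{3/4}$. So $\mathfrak M_T(V)=\Theta(\sqrt{T\log T})$ uniformly in $\sigma\in[0,1]$.

\paragraph{Hard violation with exact values.}
If $\sigma=0$, then $[v_t]_+$ and $\Ind\{v_t>0\}\tilde q_t$ are valid feedback for the
constraint $[\gamma_t]_+$, which has the same comparators. With this input, all our upper
bounds hold for $\sum_{t\in I}[v_t]_+$. (The same substitution in \LEDGER\ gives
$\E\ICV_T=O(\sqrt{T\log T})$.) By Theorem~\ref{thm:exact}, the optimal dimension-free hard
violation in noiseless COCO is $\Theta(\sqrt{T\log(T/R)})$ for $17\sqrt T\le R\le T/24$.

\paragraph{High confidence.}
Fix $\sigma>0$, and let $d\ge\log_2T$ and $e^{-\sqrt T}\le\delta\le\frac1{64}$. For
$R=\lceil17\sqrt{T\log(3/\delta)}\rceil$ and large $T$, we have $\kappa=\Theta(\log T)$.
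Theorem~\ref{thm:confidence}, applied with $\min\{\sigma,\frac12\}$, then matches the bound
on $\E\WCV_T$ in Corollary~\ref{cor:rates}(c).

\section{Conclusion}

Square-root regret is compatible with overspend of order $\sqrt{|I|\log T}$ on every
window, with high probability and under finite variance alone. Over the whole horizon the
optimal violation is given by \eqref{eq:frontier}, and its logarithm does not disappear
with the value noise. We have not optimized the constants. Theorems~\ref{thm:values}
and~\ref{thm:confidence} use the adversary's right to see the current action, and
Theorem~\ref{thm:exact} uses high dimension. We do not determine the small-$\sigma$ rate
against an oblivious adversary in fixed dimension.

\appendix

\section{Proofs of the results in Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:values}}

Put $\psi=\log(T/(4R))$, so that $4\log4\le\psi\le T$, and let
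$\epsilon=\frac1{25}\sqrt{\psi/T}\le\frac1{25}$.

\paragraph{Two worlds.}
In world $u\in\{0,1\}$ the adversary answers $x_t$ as follows.
\begin{itemize}[leftmargin=1.6em,itemsep=2pt]
\item If $x_t\in[\frac14,\frac34]$, the round is a \emph{test round}. Here $\ell_t=0$ and
$\gamma_t(x)=\frac\epsilon4+(1-2u)\epsilon(x-x_t)$, and $\tilde q_t$ is a fresh sign with
mean $(1-2u)\epsilon$.
\item Otherwise it is a \emph{loss round}. Here $\gamma_t=0$ and $\tilde q_t=0$, while
$\ell_t(x)=-x$ if $x_t<\frac14$ and $\ell_t(x)=x$ if $x_t>\frac34$.
\end{itemize}
Values and loss gradients are exact. The action $u$ is always feasible in world $u$, so
both worlds lie in $\Cl_0$.

Write $\E^u$ for expectation in world $u$, and let $\Hs_t$ be generated by the actions and
feedback of the first $t$ rounds. The conditional law of $x_t$ given $\Hs_{t-1}$ is set by
the learner and is the same in both worlds. Given $x_t$, only the law of $\tilde q_t$
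differs. The likelihood ratio of world $1$ to world $0$ for round $t$ is thus
$J_t=(1-\epsilon\tilde q_t)/(1+\epsilon\tilde q_t)$, and
\begin{equation}
\label{eq:J}
\E^0[J_t\mid\Hs_{t-1}]=1,\qquad |J_t-1|\le\frac1{12},\qquad
\E^0[(J_t-1)^2\mid\Hs_{t-1}]\le\frac{4\epsilon^2}{1-\epsilon^2}.
\end{equation}

Let $m_t$ count the loss rounds up to $t$. The regrets $\Reg_t(0)$ and $\Reg_t(1)$ are the
same functions of the actions in both worlds. They do not change in a test round. In a
loss round one of them rises by at least $\frac34$ and the other falls by at most
$\frac14$. For $u\in\{0,1\}$, therefore,
\begin{equation}
\label{eq:cone}
2\Reg_t(u)+\Reg_t(1-u)\ge m_t/4,\qquad 3\Reg_t(u)+\Reg_t(1-u)\ge0 .
\end{equation}

\paragraph{Optimal stopping.}
Define the Snell envelopes
\[
V_T^u=\Reg_T(u),\qquad V_t^u=\max\big\{\Reg_t(u),\ \E^u[V_{t+1}^u\mid\Hs_t]\big\}
\quad(0\le t<T).
\]
In world $u$, $V^u$ is a bounded supermartingale, and it is a martingale up to the first
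time $\tau$ with $V_\tau^u=\Reg_\tau(u)$. Hence $V_0^u=\E^u\Reg_\tau(u)$. An adversary may
follow world $u$ through round $\tau$ and use zero functions afterwards. This is an
instance of $\Cl_0$ with comparator $u$, so $V_0^u\le R$.

Set $P_t^u=R+2V_t^u+V_t^{1-u}$. From $V_t^u\ge\Reg_t(u)$ and \eqref{eq:cone},
\begin{equation}
\label{eq:P}
P_0^u\le4R,\qquad P_t^u\ge R+m_t/4,\qquad
5P_t^u-P_t^{1-u}=4R+3(3V_t^u+V_t^{1-u})>0 .
\end{equation}

\paragraph{Drift of the product.}
Fix $t$. Write $P^u=P_{t-1}^u$, $\Delta^u=V_t^u-V_{t-1}^u$ and $A_u=P_t^u/P^u-1>-1$. With
$b_u=2/P^u+1/P^{1-u}>0$ we have $A_0+A_1=b_0\Delta^0+b_1\Delta^1$. Also
$3\Delta^1=2P^1A_1-P^0A_0$, which gives
\[
b_1\Delta^1=c_0A_0+c_1A_1,\qquad
c_0=-\tfrac13(1+2P^0/P^1),\quad c_1=\tfrac23(2+P^1/P^0).
\]
These coefficients are $\Hs_{t-1}$-measurable, and \eqref{eq:P} gives
$|c_0|\le\frac{11}3$ and $|c_1|\le\frac{14}3$. Put $\zeta_u=c_u(J_t-1)$, so that
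$|\zeta_u|\le\frac12$. Then
\begin{equation}
\label{eq:tilt}
(1+\zeta_0)A_0+(1+\zeta_1)A_1=b_0\Delta^0+b_1J_t\Delta^1 .
\end{equation}
Given $\Hs_{t-1}$, the right side has nonpositive mean in world $0$. Indeed, each $V^u$ is
a supermartingale in its own world, and
$\E^0[J_t\Delta^1\mid\Hs_{t-1}]=\E^1[\Delta^1\mid\Hs_{t-1}]$.

Apply $\log y\le y-1$ to $y=(1+\zeta_u)(1+A_u)$, and use $z-\log(1+z)\le z^2$ for
$|z|\le\frac12$. This yields $\log(1+A_u)\le(1+\zeta_u)A_u+\zeta_u^2$. Summing over $u$
and using \eqref{eq:tilt} and \eqref{eq:J},
\[
\E^0\Big[\log\frac{P_t^0P_t^1}{P_{t-1}^0P_{t-1}^1}\,\Big|\,\Hs_{t-1}\Big]
\le\frac{317}9\cdot\frac{4\epsilon^2}{1-\epsilon^2}\le150\epsilon^2 .
\]

\paragraph{Counting test rounds.}
Summing over $t$ and using \eqref{eq:P},
\[
\E^0\log\Big(1+\frac{m_T}{4R}\Big)\le\log4+75\epsilon^2T
\le\Big(\frac14+\frac3{25}\Big)\psi<\frac\psi2 .
\]
By concavity on $[0,T]$, $\log(1+m_T/(4R))\ge\psi m_T/T$. So $\E^0m_T\le T/2$. Test rounds
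have $v_t=\epsilon/4$ and loss rounds have $v_t=0$. Hence
$\E^0\CCV_T\ge\epsilon T/8=\sqrt{T\psi}/200$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $n=\lfloor T/(2\kappa)\rfloor$. Since $\kappa\le T/2$, we have $n\ge T/(4\kappa)$ and
$\kappa(n+1)\le T\le d$. Choose orthonormal vectors $e_k$ and $e_{k,i}$ for $k\le\kappa$
and $i\le n$. We build a deterministic sequence of functions recursively. Let $\bar x_t$ be
the learner's mean action after the $t-1$ rounds already built. There are $\kappa$ phases,
and a round of phase $k$ has one of two forms.
\begin{itemize}[leftmargin=1.6em,itemsep=2pt]
\item If $\ip{e_k}{\bar x_t}<\frac16$, it is a loss round, with $\ell_t(x)=-\ip{e_k}x$ and
$\gamma_t=0$.
\item Otherwise it is a test round, say the $i$th of the phase. Pick a sign $s_{k,i}$ with
$s_{k,i}\ip{e_{k,i}}{\bar x_t}\le0$, and set $\ell_t=0$ and
$\gamma_t(x)=\frac23\ip{n^{-1/2}e_k-s_{k,i}e_{k,i}}x$.
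\end{itemize}
(Using a new coordinate for each test is the usual resisting-oracle device.) A phase ends
with its $n$th test round. The construction stops at round $T$, and any rounds left after
phase $\kappa$ have zero functions. Set unassigned signs to $1$ and define
\[
u_k=\tfrac13\Big(e_k+n^{-1/2}\sum_{i\le n}s_{k,i}e_{k,i}\Big).
\]
Then $\|u_k\|=\sqrt2/3<\frac12$ and $\gamma_t(u_k)=0$ for all $t$ and $k$. All functions
are $1$-Lipschitz.

Let $m_k$ be the number of loss rounds in phase $k$, with $m_k=0$ if the phase is not
reached. By linearity, a loss round of phase $k$ adds more than $\frac16$ to the expected
regret against $u_k$, and a loss round of an earlier phase subtracts less than $\frac16$.
Replacing all functions after phase $k$ by zero gives another admissible instance, so
$m_k-\sum_{l<k}m_l\le6R$. By induction,
\[
\sum_{k\le\kappa}m_k\le6R(2^\kappa-1)<T/2 .
\]
There are at most $\kappa n\le T/2$ test rounds. The phases thus occupy fewer than $T$
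rounds, so all of them are completed. Each test round has
$\E v_t=\gamma_t(\bar x_t)\ge1/(9\sqrt n)$, and all other rounds have $v_t=0$. Therefore
$\E\CCV_T\ge\kappa\sqrt n/9\ge\sqrt{\kappa T}/18$. \qed

\subsection{Proof of Proposition~\ref{prop:window}}

Suppose that two laws $\Prob$ and $\Prob'$ differ only in that the means of $n$ independent
Gaussian variables of variance $\sigma^2$ are shifted by $\rho$. The likelihood ratio has
second moment $e^{n\rho^2/\sigma^2}$. By Cauchy--Schwarz, every statistic $Z\in[0,1]$
satisfies
\begin{equation}
\label{eq:gauss}
\E'Z\le\big(e^{n\rho^2/\sigma^2}\,\E Z\big)^{1/2}.
\end{equation}

Let $\rho=\min\{1,\sigma\sqrt{\log(T/(8R))/n}\}$. Consider the instance with
$\ell_t(x)=-x$, $\gamma_t(x)=\rho(x-1)$, exact gradients and independent $N(0,\sigma^2)$
value noise. The action $1$ is a comparator, so $\E\sum_t(1-x_t)\le R$. There are
$\lfloor T/n\rfloor\ge T/(2n)$ disjoint windows of length $n$. For one of them, $I$, the
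statistic $Z=n^{-1}\sum_{t\in I}(1-x_t)$ has $\E Z\le2R/T$.

Now change the constraint to $\rho x$ on $I$. The action $0$ remains feasible. In both
instances the actions are the same functions of the learner's seed and of the independent
Gaussian variables $\tilde v_t-\rho x_t$, whose means change only on $I$, and by $\rho$.
So \eqref{eq:gauss} gives $\E'Z\le\frac12$ in the new instance, and
$\E'\sum_{t\in I}v_t=\rho n(1-\E'Z)\ge\rho n/2$. \qed

\subsection{Proof of Theorem~\ref{thm:confidence}}

Let $n=\lfloor T/(2\kappa)\rfloor\ge T/(4\kappa)$ and
$\rho=\min\{\frac12,\sigma\sqrt{\log(\kappa/(32\delta))/n}\}$. Take orthonormal
$e_1,\dots,e_\kappa$ and independent fair bits $\theta_1,\dots,\theta_\kappa$. Given the
bits, let $Z_{k,i}\sim N(\rho\theta_k,\sigma^2)$ be independent, for $k\le\kappa$ and
$i\le n$. A round of phase $k$ has one of two forms.
\begin{itemize}[leftmargin=1.6em,itemsep=2pt]
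\item If $\ip{e_k}{x_t}<\frac14$, it is a loss round, with $\ell_t(x)=-\ip{e_k}x$,
$\gamma_t=0$ and exact feedback.
\item Otherwise it is a test round, say the $i$th of the phase. Here $\ell_t=0$ and
$\gamma_t(x)=\rho\theta_k\ip{e_k}x$. The feedback is $\tilde p_t=0$,
$\tilde q_t=Z_{k,i}e_k$ and $\tilde v_t=Z_{k,i}\ip{e_k}{x_t}$.
\end{itemize}
The phase is \emph{completed} at its $n$th test round or \emph{abandoned} at its
$(2^{k+1}R)$th loss round, whichever comes first. If it is abandoned and $\theta_k=0$, the
adversary \emph{halts}; otherwise the next phase begins. After a halt, or after phase
$\kappa$, all functions are zero. The phases take at most $\kappa n+2^{\kappa+2}R\le T$
rounds. The origin is feasible and \eqref{eq:feedback} holds, so the instance lies in
$\Cl_\sigma^d$.

If the adversary halts in phase $k$, then $e_k/2$ is feasible in every round, and the
regret against it exceeds $\frac14(2^{k+1}-\sum_{l=1}^{k-1}2^{l+1})R=R$. Taking $U=e_k/2$
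on this event, and $U=0$ if there is no halt, shows that $\Prob(\text{halt})\le\delta$.

Let $F_k$ be the event that phase $k$ begins and is abandoned, and put
$\phi_{k,b}=\Prob(F_k\mid\theta_k=b)$. Then $\frac12\sum_k\phi_{k,0}\le\delta$. The event
$F_k$ depends on $\theta_k$ only through $Z_{k,1},\dots,Z_{k,n}$. By \eqref{eq:gauss} and
Cauchy--Schwarz,
\[
\sum_k\phi_{k,1}\le\sqrt{\frac\kappa{32\delta}}\sum_k\sqrt{\phi_{k,0}}
\le\sqrt{\frac\kappa{32\delta}}\sqrt{2\kappa\delta}=\frac\kappa4 .
\]
Phase $k$ begins with probability at least $1-\delta$, independently of $\theta_k$. The
expected number of completed phases with $\theta_k=1$ is therefore at least
$\frac12\sum_k(1-\delta-\phi_{k,1})\ge\kappa/4$. Each of them overspends by at least
$n\rho/4$, and $v_t\ge0$ in every round. Hence
$\E\CCV_T\ge\kappa n\rho/16\ge T\rho/64$. The claim follows from the definition of $\rho$
and $n\le T/\kappa$. \qed

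\section{Proof of Theorem~\ref{thm:main}}
\label{app:upper}

Fix a comparator $U$ and write $r_t=\ell_t(x_t)-\ell_t(U)\in[-1,1]$. The quantities
$Q_{j,t},M_t,k_t,a_t,\lambda_t$ are $\Gs_{t-1}$-measurable. We use the elementary bounds
\begin{equation}
\label{eq:elementary}
\|z-\clip(z)\|=\big[\|z\|-\tfrac14\big]_+\le\|z\|^2,\qquad
e^y\le1+y+y^2\quad(y\le\tfrac32).
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds
$e^x$ with probability at most $e^{-x}$.

Counting the initial one, account $j$ receives at most $2T/2^j$ deposits. The sum of all
deposits is thus at most
\begin{equation}
\label{eq:deposits}
\sum_j\frac{2T}{2^j}\pi_j=\sum_j\frac{2^j}{2T}\le1 .
\end{equation}
In particular $W_1\le1=M_1$, so $0<W_t\le M_t$ for all $t$. Also
$W_{t+1}\le e^{1/4}W_t+1\le eM_t$, so
\begin{equation}
\label{eq:slow}
1\le M_t\le M_{t+1}\le eM_t .
\end{equation}

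\subsection{Auxiliary lemmas for the master inequality}

Set $\beta_j=\alpha_j^2B^2=2^{-j}/64$, so that the decay rate $2^{-j-1}$ equals
$32\beta_j$. Define
\[
y_{j,t}=\clip(\alpha_j\tilde v_t),\qquad
y_{j,t}^\circ=\clip\big(\alpha_j(v_t^\circ+\varepsilon_t)\big),\qquad
f_{j,t}=\exp(y_{j,t}^\circ-32\beta_j).
\]

\begin{lemma}[One account]
\label{lem:account}
With the indices $j,t$ omitted, we have $y\le y^\circ$ and
\begin{gather}
\E_tf\le1+\alpha v^\circ-19\beta,\qquad \E_t(f-\E_tf)^2\le2\beta,\qquad
|f-\E_tf|\le\tfrac35,
\label{eq:f}\\
\E_t\exp(\alpha v-y-2\beta)\le1 .
\label{eq:transfer}
\end{gather}
\end{lemma}
\begin{proof}
On $\R$ the map $\clip$ is nondecreasing and $1$-Lipschitz, so
$0\le y^\circ-y\le\alpha(v^\circ-v)$. By Lemma~\ref{lem:anchor} and \eqref{eq:feedback},
$\E_t[\alpha^2(v^\circ+\varepsilon)^2]\le\beta$. Hence $\E_t(y^\circ)^2\le\beta$, and
\eqref{eq:elementary} gives first $|\E_ty^\circ-\alpha v^\circ|\le\beta$ and then
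\[
\E_te^{\pm y^\circ}\le1\pm\alpha v^\circ+2\beta .
\]
The minus sign, with $\alpha v-y\le\alpha v^\circ-y^\circ$, proves \eqref{eq:transfer}.

Since $32\beta\le\frac12$, we have $e^{-32\beta}\le1-24\beta$. Since $\alpha\le\frac18$, we
have $1+\alpha v^\circ+2\beta\ge\frac78$. The plus sign therefore gives
$\E_tf\le1+\alpha v^\circ+2\beta-21\beta$. Finally $|y^\circ|\le\frac14$. So the
conditional variance of $f$ is at most $\E_t(e^{y^\circ}-1)^2\le e^{1/2}\beta\le2\beta$,
and $f$ ranges over an interval of length at most $e^{1/4}-e^{-1/4}<\frac35$.
\end{proof}

Put $\omega_{j,t}=Q_{j,t}/M_t$, so that $\sum_j\omega_{j,t}\le1$ and
$\lambda_t=\sum_j\omega_{j,t}\alpha_j$. Let
\[
\nu_t=\sum_j\omega_{j,t}\beta_j,\qquad Z_t=\sum_j\omega_{j,t}(f_{j,t}-\E_tf_{j,t}).
\]
Cauchy--Schwarz, $B\ge1$ and \eqref{eq:f} give
\begin{equation}
\label{eq:Z}
\lambda_t^2\le\nu_t,\qquad \E_tZ_t=0,\qquad \E_tZ_t^2\le2\nu_t,\qquad |Z_t|\le\tfrac35 .
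\end{equation}

\begin{lemma}[Growth of the record]
\label{lem:dual}
For all $1\le m\le n\le T$,
\[
\log\frac{M_{n+1}}{M_m}\le2+\sum_{t=m}^n\big(\lambda_tv_t^\circ-19\nu_t+Z_t\big).
\]
\end{lemma}
\begin{proof}
Let $\Psi_t=\log M_t+W_t/M_t$. We claim that $\Psi_{t+1}-\Psi_t\le(W_{t+1}-W_t)/M_t$. If
$W_{t+1}\le M_t$, this is an equality. Otherwise $M_{t+1}=W_{t+1}$, the left side is
$\log(W_{t+1}/M_t)+1-W_t/M_t$, and the claim follows from $1+\log y\le y$.

Let $b_t$ be the total deposit made in round $t$. By $y_{j,t}\le y_{j,t}^\circ$, $M_t\ge1$
and \eqref{eq:f},
\[
\frac{W_{t+1}-W_t}{M_t}\le\sum_j\omega_{j,t}(f_{j,t}-1)+b_t
\le\lambda_tv_t^\circ-19\nu_t+Z_t+b_t .
\]
Sum over $t$, and use $\sum_tb_t\le1$ and
$\Psi_{n+1}-\Psi_m\ge\log(M_{n+1}/M_m)-1$.
\end{proof}

\begin{lemma}[Clipped descent on every window]
\label{lem:primal}
Let $s_t=a_t+\lambda_t$. There are $\Gs_t$-measurable variables $Y_t$, not depending on
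$U$, with $|Y_t|\le\frac{21}{32}$, $\E_tY_t\le s_t^2$ and $\E_tY_t^2\le2s_t^2$, such that
almost surely, for all $1\le m\le n\le T$,
\[
\sum_{t=m}^n(a_tr_t+\lambda_tv_t^\circ)\le h+\sum_{t=m}^n(s_t^2+Y_t).
\]
\end{lemma}
\begin{proof}
Let $d_t=a_t\tilde p_t+\lambda_t\tilde q_t$, $g_t=\clip(d_t)$ and $\xi_t=g_t-\E_tg_t$. By
Minkowski's inequality, $\E_t\|d_t\|^2\le s_t^2$. With \eqref{eq:elementary}, this gives
\[
\|g_t\|\le\tfrac14,\qquad\|\xi_t\|\le\tfrac12,\qquad
\E_t\|\xi_t\|^2\le\E_t\|g_t\|^2\le s_t^2,\qquad\|\E_td_t-\E_tg_t\|\le s_t^2 .
\]
Following \citet{nemirovski}, define $z_1=x_1$ and $z_{t+1}=\Pi_\Kset(z_t+\xi_t/h)$. Set
\[
Y_t=\tfrac12\|g_t\|^2+\tfrac12\|\xi_t\|^2+\ip{\xi_t}{z_t-x_t}.
\]
The last term has conditional mean zero because $z_t$ and $x_t$ are $\Fs_t$-measurable, so
$\E_tY_t\le s_t^2$. Also $|Y_t|\le\frac18\|g_t\|+\frac54\|\xi_t\|$. This gives
$|Y_t|\le\frac{21}{32}$ and $\E_tY_t^2\le(\frac{11}8)^2s_t^2\le2s_t^2$.

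By convexity and Lemma~\ref{lem:anchor},
\[
a_tr_t+\lambda_tv_t^\circ\le\ip{\E_td_t}{x_t-U}
\le s_t^2+\ip{g_t}{x_t-U}+\ip{-\xi_t}{z_t-U}+\ip{\xi_t}{z_t-x_t}.
\]
The projection is nonexpansive, so on every outcome
\[
\ip{g_t}{x_t-U}\le\frac h2\big(\|x_t-U\|^2-\|x_{t+1}-U\|^2\big)+\frac{\|g_t\|^2}{2h},
\]
and the same holds with $(z_t,-\xi_t)$ in place of $(x_t,g_t)$. Sum from $m$ to $n$. Each
of the two telescoping sums is at most $h/2$, and $h\ge1$.
\end{proof}

\subsection{Proof of the master inequality}

\begin{lemma}[Master inequality]
\label{lem:master}
Let $N_n=\sum_{t\le n}(Y_t+Z_t-5s_t^2-4\nu_t)$, with $N_0=0$. Then $(e^{N_n})$ is a
supermartingale for $(\Gs_n)$, and almost surely \eqref{eq:master} holds for all
$1\le m\le n\le T$.
\end{lemma}
\begin{proof}
We have $Y_t+Z_t\le\frac32$. By \eqref{eq:elementary}, \eqref{eq:Z} and
Lemma~\ref{lem:primal},
\[
\E_te^{Y_t+Z_t}\le1+\E_tY_t+2\E_tY_t^2+2\E_tZ_t^2\le1+5s_t^2+4\nu_t\le e^{5s_t^2+4\nu_t}.
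\]
Since $\Gs_{t-1}\subseteq\Fs_t$, this proves the first claim. Now add
Lemmas~\ref{lem:dual} and~\ref{lem:primal}. The terms $\lambda_tv_t^\circ$ cancel, and the
left side of \eqref{eq:master} is at most
\[
h+2+\sum_{t=m}^n(6s_t^2-15\nu_t)+N_n-N_{m-1}.
\]
By \eqref{eq:Z}, $6s_t^2\le12a_t^2+12\nu_t$. By \eqref{eq:params},
$\sum_ta_t^2\le Th^2/R^2\le h$. The terms before $N_n$ therefore add up to at most
$13h+2\le15h$.
\end{proof}

\subsection{Proof of the regret bounds~\eqref{eq:regret}}

For $0\le k\le K$, let $\tau_k$ be the first round $t\le T$ with $k_t\ge k$, or $\infty$ if
there is none. Thus $\tau_0=1$. Set
\[
X_k=\max_{\tau_k-1\le n\le T}(N_n-N_{\tau_k-1})\ge0\quad\text{if }\tau_k\le T,\qquad
X_k=0\quad\text{otherwise}.
\]
The event $\{\tau_k=m\}$ belongs to $\Gs_{m-1}$. Ville's inequality, applied conditionally
on it, gives $\Prob(X_k>x,\ \tau_k=m)\le e^{-x}\Prob(\tau_k=m)$ for $x\ge0$. Hence, for
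$n\le T$,
\begin{equation}
\label{eq:X}
\Prob(X_k>x)\le e^{-x},\qquad \E\big[X_k\Ind\{\tau_k\le n\}\big]\le\Prob(\tau_k\le n).
\end{equation}
If $\tau_k\le T$, then $\log M_{\tau_k}\le kH+1$. This is clear for $k=0$. For $k\ge1$ it
follows from $\log M_{\tau_k-1}<kH$ and \eqref{eq:slow}. So \eqref{eq:master} gives, for
$\tau_k\le n\le T$,
\begin{equation}
\label{eq:suffix}
S_{k,n}:=\sum_{t=\tau_k}^na_tr_t\le16h+X_k+kH-\log M_{n+1}.
\end{equation}

Fix $n$ and write $l=k_n$, so that $\log M_{n+1}\ge lH$. The level never falls, so
$2^{k_t}=1+\sum_{k=1}^K2^{k-1}\Ind\{t\ge\tau_k\}$. It follows that
\[
\frac hR\Reg_n(U)=\sum_{t=1}^n2^{k_t}a_tr_t=S_{0,n}+\sum_{k=1}^l2^{k-1}S_{k,n}.
\]
Insert $S_{k,n}\le16h+X_k-(l-k)H$, and use the identity
$l+\sum_{k=1}^l2^{k-1}(l-k)=\sum_{k=1}^l2^{k-1}$. This gives
\begin{equation}
\label{eq:pathwise}
\frac hR\Reg_n(U)\le16h+X_0+\sum_{k=1}^K2^{k-1}\Ind\{\tau_k\le n\}\big(X_k-(H-16h)\big).
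\end{equation}
Since $H-16h\ge1$, each term of the last sum has nonpositive mean by \eqref{eq:X}. Thus
$\E\Reg_n(U)\le(16h+1)R/h\le17R$. Moreover, outside an event of probability at most
$e^{-h}+Ke^{-(H-16h)}$, we have $X_0\le h$ and $X_k\le H-16h$ for all $k\ge1$. Then
\eqref{eq:pathwise} gives $\Reg_n(U)\le17R$ for all $n$ at once. \qed

\subsection{Proof of the window bound~\eqref{eq:windows}}

\paragraph{The final record.}
Almost surely,
\begin{equation}
\label{eq:record}
\log M_{T+1}\le H(K+1)+X_K .
\end{equation}
Indeed, if $\tau_K=\infty$, then $\log M_T<KH$ and \eqref{eq:slow} applies. Otherwise
$a_t=2^{-K}h/R\le h/T$ for $t\ge\tau_K$, so $S_{K,T}\ge-h$. Then \eqref{eq:suffix} gives
$\log M_{T+1}\le KH+17h+X_K$, and $17h\le H$.

\paragraph{Dyadic blocks.}
Let $\Lambda(n)=H(K+1)+\log(T/(n\delta))$, which is at least $17$ for $n\le T$. Consider a
\emph{dyadic block} $I=\{l2^i+1,\dots,(l+1)2^i\}\subseteq\{1,\dots,T\}$, and write
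$n=2^i$ and $\Lambda=\Lambda(n)$. If $n<\Lambda$, then
$\sum_{t\in I}v_t\le n\le\sqrt{n\Lambda}$.

Otherwise let $\mu$ be the power of two with $\Lambda\le\mu<2\Lambda$. Then $\mu\le n$, and
we define $j\in\{0,\dots,i\}$ by $2^j=n/\mu$. This choice is deterministic. Account $j$
holds at least $\pi_j$ when $I$ begins, and at most $M_{T+1}$ after $I$ ends. Therefore
\begin{equation}
\label{eq:observed}
\sum_{t\in I}y_{j,t}\le32\beta_jn+\log\frac{M_{T+1}}{\pi_j}.
\end{equation}
By \eqref{eq:transfer}, the tower property and Markov's inequality, with probability at
least $1-\delta\pi_i$,
\begin{equation}
\label{eq:true}
\alpha_j\sum_{t\in I}v_t\le\sum_{t\in I}y_{j,t}+2\beta_jn+\log\frac1{\delta\pi_i}.
\end{equation}
There are at most $T/2^i$ blocks of length $2^i$, and $\sum_i(T/2^i)\pi_i\le\frac12$ by
\eqref{eq:deposits}. So with probability at least $1-\delta$, \eqref{eq:true} holds for
all these blocks and $X_K\le\log(2/\delta)$. We work on this event.

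We have $34\beta_jn=\frac{17}{32}\mu$, $\pi_j=\pi_i/\mu^2$ and
$\log(1/\pi_i)=2\log(2T/n)$. Combining \eqref{eq:record}--\eqref{eq:true},
\[
\alpha_j\sum_{t\in I}v_t
\le\Big(\frac{17}{32}\mu+2\log\mu\Big)
+\Big(H(K+1)+2\log\frac1\delta+4\log\frac Tn+5\log2\Big)
\le\frac32\mu+4\Lambda\le7\Lambda .
\]
Since $1/\alpha_j=8B\sqrt{n/\mu}\le8B\sqrt{n/\Lambda}$, every dyadic block satisfies
\begin{equation}
\label{eq:block}
\sum_{t\in I}v_t\le56B\sqrt{|I|\,\Lambda(|I|)} .
\end{equation}

\paragraph{General windows.}
A window $I$ of length $n$ is the disjoint union of its maximal dyadic blocks, and at most
two of these have any given length. The possible lengths are
$n_r=2^{\lfloor\log_2n\rfloor-r}$ for $r\ge0$. They satisfy $n_r\le2^{-r}n$ and
$\Lambda(n_r)\le\Lambda(n)+r+1\le\Lambda(n)(1+\frac{r+1}{17})$. By \eqref{eq:block},
\[
\sum_{t\in I}v_t\le112B\sqrt{n\Lambda(n)}\sum_{r\ge0}2^{-r/2}\Big(1+\frac{r+1}{34}\Big)
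\le450B\sqrt{n\Lambda(n)},
\]
because the series is less than $4$. This proves \eqref{eq:windows}.

\paragraph{Expectation.}
The function $n\mapsto n\Lambda(n)$ is increasing on $[1,T]$. Taking $\delta=e^{-x}$ gives
\[
\Prob\Big(\WCV_T^2>450^2B^2T\big(H(K+1)+x\big)\Big)\le e^{-x}\qquad(x>0).
\]
Integrating, $\E\WCV_T^2\le450^2B^2T(H(K+1)+1)$. Jensen's inequality completes the proof
of Theorem~\ref{thm:main}. \qed

\section{Proofs of Corollaries~\ref{cor:rates} and~\ref{cor:anytime}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In (a) and (b), $H(K+1)=O(\log(eT/R))$, and Theorem~\ref{thm:main} applies directly. In
(c), \eqref{eq:params} holds because $h>1$. The probability in \eqref{eq:regret} is at
most $e^{-h}+Ke^{-h}/(K+1)\le2\delta/3$. Apply \eqref{eq:windows} with $\delta/3$, and use
$K+1=O(\log(eT))$ and $H=O(\log(3\log(eT)/\delta))$. The bound on $\E\WCV_T$ is the last
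claim of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Epoch $i\ge0$ consists of rounds $2^i,\dots,2^{i+1}-1$. Complete the last epoch with zero
functions, which changes nothing up to round $T$. Each epoch is then an instance of
Section~\ref{sec:setting} with comparator $U$, so
$\E\Reg_T(U)\le17\sum_{i:\,2^i\le T}2^{i/2}\le59\sqrt T$.

Apply Corollary~\ref{cor:rates}(a) in epoch $i$ with failure probability $\delta2^{-i-1}$.
A window $I$ that ends at round $n$ meets only epochs with $2^i\le n$, and in these the
logarithmic factor is $O(\log(en/\delta))$. The window splits into at most two partial
epochs and some whole epochs, whose lengths are distinct powers of two not exceeding
$|I|$. The square roots of the lengths of these pieces sum to $O(\sqrt{|I|})$.
\end{proof}

\end{document}
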